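# Weiszfeld's Method: Sharp Rates from the Beck–Sabach Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weiszfeld's method of 1937 remains the best known way to solve the Fermat–Weber location problem. Beck and Sabach analyzed it when no anchor is optimal and the starting point is obtained by a prescribed descent step from the best anchor. They bounded the error in function values after $k$ iterations by $M\|x_0-x^*\|^2/(2k)$, where $M$ is an explicit function of the data. For the same method, assumption, starting point and constant $M$, we prove the bound
$$165\,M\|x_0-x^*\|^2\,k^{-3/2}\exp(-\mu^2k/600),$$
where $\mu$ is the relative gap between the value of the best anchor and the optimal value. Planar examples with five anchors show that neither the exponent $3/2$ nor the power of $\mu$ can be improved. In the same setting, we determine the worst-case number of iterations needed to reach relative error $\varepsilon$ on instances for which a scale-free version of $M$ is at most $\kappa$. For $\kappa\ge320$ and $\varepsilon\le2^{-14}$, this number is $\Theta\big(\min\{1/\varepsilon,\kappa^2\}(1+|\log(\kappa^2\varepsilon)|)\big)$, whereas the earlier analysis gives $O(\kappa/\varepsilon)$.

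**Key words:** Fermat–Weber problem, geometric median, iteration complexity, linear convergence, Weiszfeld's method.

**Mathematics Subject Classification:** 90C25, 90B85, 65K05, 68Q25.

## 1 Introduction

In the 17th century, Fermat asked for the point whose total distance to the vertices of a triangle is least. With any number of weighted points, called anchors, his question became the Fermat–Weber problem of location theory. Its solution is known in statistics as the geometric median. In 1937, Weiszfeld [1] introduced a fixed point iteration for it, and Kuhn [2] later proved convergence provided that no iterate hits an anchor. Katz [3] showed that the convergence is locally linear when the solution is not an anchor.

A global, non-asymptotic analysis was given by Beck and Sabach [4]. They first test the best anchor for optimality. If it fails the test, they move away from it with the stepsize of Ostresh [5] and Vardi and Zhang [6], and run Weiszfeld's method from the resulting point $x_0$. Their Theorem 8.2 states that
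$$f(x_k)-f^*\le\frac{M\|x_0-x^*\|^2}{2k},\tag{1}$$
with an explicit constant $M$ that is recalled in Section 2. They also obtain an $O(1/k^2)$ rate for an accelerated method.

Later work went in several directions. Beck [7] and Pillutla, Kakade and Harchaoui [8] proved sublinear rates for smoothed versions of the iteration. Minsker and Strawn [9] established a local quadratic growth condition for the objective function. Together with the estimates of [4], it yields a linear rate whose constant involves the covariance spectrum and the first three moments of the anchors. Cohen, Lee, Miller, Pachocki and Sidford [10] designed a randomized interior point method that reaches relative error $\varepsilon$ for $m$ anchors in $\mathbb R^d$ in time $O(md\log^3(1/\varepsilon))$. That is a different algorithm, with a better worst-case guarantee than Weiszfeld's method can have. Our subject is the speed of the classical iteration itself. To our knowledge, it has not been determined whether (1) is sharp.

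We make three contributions, all in the setting of (1). First, we replace the factor $1/(2k)$ by $165\,k^{-3/2}\exp(-\mu^2k/600)$, where $\mu$ is the relative gap between the best anchor and the optimum. This raises the exponent from $1$ to $3/2$ uniformly over the instances, and also gives a global linear rate on each of them. Second, we show that the exponent $3/2$ and the quadratic dependence on $\mu$ are optimal. Third, we find the worst-case number of iterations up to absolute constant factors, jointly in the accuracy and the condition number, once the former is small and the latter is large. The numerical constants are not optimized, so (1) may still be the smaller bound for moderate $k$.

The main new tool is a geometric inequality. If a point is better than every anchor by some margin, then either the gradient at that point is large or the objective function is curved there in every direction.

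Section 2 fixes the setting and lists the facts taken from [4]. Section 3 proves the geometric inequality and turns it into a contraction property. Section 4 bounds the sum of all the errors, and Section 5 combines these two ingredients to obtain the new rate. The slow instances are constructed in Section 6, and the iteration complexity is determined in Section 7. Sections 8 and 9 contain open questions and conclusions. Appendix A collects the notation, and Appendix B contains the computations for the slow instances.

## 2 The Problem, the Method and the Starting Point

Given distinct anchors $\mathcal A=\{a_1,\dots,a_m\}\subset\mathbb R^d$ and weights $\omega_i>0$ with sum $\omega$, the Fermat–Weber problem is
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\sum_{i=1}^m\omega_i\|x-a_i\|\Big\}.\tag{FW}$$
For $x\notin\mathcal A$, put
$$L(x)=\sum_{i=1}^m\frac{\omega_i}{\|x-a_i\|},\qquad T(x)=\frac1{L(x)}\sum_{i=1}^m\frac{\omega_ia_i}{\|x-a_i\|}=x-\frac{\nabla f(x)}{L(x)}.$$
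Thus $T(x)$ satisfies
$$\sum_{i=1}^m\omega_i\frac{T(x)-a_i}{\|x-a_i\|}=0.\tag{2}$$
Let $a_p$ be an anchor with the smallest function value, and define
$$R_p=\sum_{i\ne p}\omega_i\frac{a_p-a_i}{\|a_p-a_i\|},\qquad L(a_p)=\sum_{i\ne p}\frac{\omega_i}{\|a_p-a_i\|}.$$
The anchor $a_p$ is optimal exactly when $\|R_p\|\le\omega_p$, and in that case no iterations are needed. As in [4, Section 8], **we assume throughout that no anchor is optimal**. The anchors are then not collinear, $f$ is strictly convex, and its unique minimizer $x^*$ satisfies $\nabla f(x^*)=0$. We write $f^*=f(x^*)$.

> **Weiszfeld's Method with the Beck–Sabach Starting Point**
>
> **Initialization.** $\displaystyle x_0=a_p-\frac{\|R_p\|-\omega_p}{L(a_p)}\cdot\frac{R_p}{\|R_p\|}$.
>
> **General Step** $(k=0,1,\dots)$. $\;x_{k+1}=T(x_k)$.

From now on, $\{x_k\}_{k\ge0}$ denotes this sequence. The results are expressed through
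$$M=\frac{2L(a_p)\,\omega^2}{(\|R_p\|-\omega_p)^2},\qquad D=\|x_0-x^*\|,\qquad \mu=\frac{f(a_p)-f^*}{f(a_p)}.$$
If $D=0$, all our upper bounds are trivial, so we suppose that $D>0$. Logarithms are natural. We use the following known facts.

**Lemma 2.1** (Beck and Sabach [4, Lemmas 7.1 and 5.1, Corollary 5.1])**.**

(i) $f(a_p)-f(x_0)\ge\omega^2/M$.

(ii) $f(T(x))\le f(x)-\|\nabla f(x)\|^2/(2L(x))$ for every $x\notin\mathcal A$.

(iii) No iterate is an anchor, and $\|x_{k+1}-x^*\|\le\|x_k-x^*\|$ for every $k\ge0$.

Dividing all weights by $\omega$ leaves the iterates and $\mu$ unchanged, and divides $f$, $L$ and $M$ by $\omega$. **In the remaining lemmas of Sections 2–5 we therefore take $\omega=1$.** The theorems are stated for general weights.

Let $\Omega=\{x:f(x)<f(a_p)\}$ and $\Gamma=f(a_p)-f^*$. For $x\in\Omega$, define
$$\Delta(x)=f(x)-f^*,\quad \gamma(x)=f(a_p)-f(x),\quad G(x)=\|\nabla f(x)\|,\quad z(x)=\gamma(x)L(x).$$
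We call $\Delta$ the *error* and $\gamma$ the *margin*. Their sum is $\Gamma$. A subscript $k$ on these functions, or on $L$, means evaluation at $x_k$. By Lemma 2.1, $T$ maps $\Omega$ into itself and
$$1/M\le\gamma_0\le\gamma_1\le\dots\le\Gamma,\qquad \gamma_{k+1}-\gamma_k=\Delta_k-\Delta_{k+1}\ge\frac{G_k^2}{2L_k}.\tag{3}$$

**Lemma 2.2** (Elementary estimates)**.** Let $x\in\Omega$. Then

(i) $G(x)\le1$, $\;\|x-a_i\|\ge\gamma(x)$ for all $i$, and $\gamma(x)/f(a_p)\le z(x)\le1$.

(ii) $\Delta(x)\le G(x)\|x-x^*\|$ and $\Delta(x)\le\|x-x^*\|^2/(2\Gamma)$.

(iii) $\|x-x^*\|\le f(a_p)+f^*$ and $f(a_p)\le2f^*$. In particular, $\mu\le1/2$.

*Proof.* (i) The function $f$ is $1$-Lipschitz. Hence $G(x)\le1$ and $\|x-a_i\|\ge f(a_i)-f(x)\ge\gamma(x)$, which gives $z(x)\le1$. By the Cauchy–Schwarz inequality, $L(x)f(x)\ge1$, so $L(x)\ge1/f(a_p)$.

(ii) The first bound follows from convexity. For the second, put $\rho_i=\|x^*-a_i\|$, which is at least $\Gamma$ by (i). Then
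$$\|x-a_i\|\le\frac{\|x-a_i\|^2+\rho_i^2}{2\rho_i}\le\rho_i+\frac{\langle x^*-a_i,x-x^*\rangle}{\rho_i}+\frac{\|x-x^*\|^2}{2\Gamma}.$$
Multiply by $\omega_i$, sum, and use $\nabla f(x^*)=0$.

(iii) Averaging $\|x-x^*\|\le\|x-a_i\|+\rho_i$ with weights $\omega_i$ gives the first claim. The second follows from $f(a_p)\le f^*+\min_i\rho_i\le2f^*$. □

## 3 From the Margin to a Contraction

Fix $x\in\Omega$ and omit it from the notation. Put
$$r_i=\|x-a_i\|,\qquad u_i=\frac{x-a_i}{r_i},\qquad \pi_i=\frac{\omega_i}{r_iL},\qquad P=\sum_i\pi_iu_iu_i^T.$$
The numbers $\pi_i$ sum to one, and $\nabla^2f(x)=L(I-P)$. This form of the Hessian is well known; a smoothed version of it is central to [10]. For a unit vector $w$, the *relative curvature* in the direction $w$ is
$$\eta(w)=1-\langle Pw,w\rangle=\sum_i\pi_i\big(1-\langle u_i,w\rangle^2\big)\ge0.$$

### 3.1 A Lower Bound on the Curvature

If the anchors are collinear, then one of them is optimal. The next lemma is a quantitative form of this fact. Its proof averages the function values of the anchors near $x$, with weights that decrease linearly with the distance from $x$.

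**Lemma 3.1** (Curvature inequality)**.** For every $x\in\Omega$ and every unit vector $w$,
$$\eta(w)\ge\frac z{18}\Big(z-\frac32G\Big).$$

*Proof.* For $t\ge0$, let $\tau_i=\max\{t-r_i,0\}$ and $F=\sum_i\omega_i\tau_i$. By continuity, we can choose $t>0$ with $F=\gamma/8$. Since $r_i\ge\gamma$,
$$\frac\gamma8=\sum_i\omega_ir_i\max\Big\{\frac t{r_i}-1,0\Big\}\ge\gamma(tL-1),$$
and therefore
$$tL\le9/8.\tag{4}$$

Write $c_{ij}=\langle u_i,u_j\rangle$ and $\sigma_{ij}^2=1-c_{ij}^2$. Fix an index $i$ with $\tau_i>0$, so that $r_i<t$. Then
$$\gamma-Gt\le f(a_i)-f(x)-\langle\nabla f(x),a_i-x\rangle=\sum_j\omega_jb_{ij},\tag{5}$$
where
$$b_{ij}=\|a_i-a_j\|-r_j+r_ic_{ij}=\sqrt{(r_j-r_ic_{ij})^2+r_i^2\sigma_{ij}^2}-(r_j-r_ic_{ij}).$$
The function $y\mapsto\sqrt{y^2+r_i^2\sigma_{ij}^2}-y$ is nonincreasing, and $r_j-r_ic_{ij}\ge r_j-r_i$. Moreover, the positive number $n_{ij}=\tau_i+|t-r_j|$ satisfies
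$$n_{ij}\ge|r_j-r_i|,\qquad n_{ij}-(r_j-r_i)=2\tau_j.$$
Consequently,
$$b_{ij}\le\sqrt{n_{ij}^2+r_i^2\sigma_{ij}^2}-(r_j-r_i)\le2\tau_j+\frac{r_i^2\sigma_{ij}^2}{2n_{ij}}.$$
Next, $\tau_i/n_{ij}\le t/r_j$. For $r_j\le t$, this holds because $\tau_i/n_{ij}\le1$. For $r_j>t$, it holds because $\tau/(\tau+r_j-t)$ increases with $\tau$ and $\tau_i\le t$. Using also $r_i^2\le t^3/r_i$, we obtain
$$\tau_ib_{ij}\le2\tau_i\tau_j+\frac{t^4\sigma_{ij}^2}{2r_ir_j}.$$
Multiplying (5) by $\omega_i\tau_i$ and summing over the indices with $\tau_i>0$ now gives
$$F(\gamma-Gt)\le2F^2+\frac{t^4L^2}2\sum_{i,j}\pi_i\pi_j\sigma_{ij}^2.\tag{6}$$
The last sum satisfies
$$\sum_{i,j}\pi_i\pi_j\sigma_{ij}^2=1-\operatorname{tr}(P^2)\le1-\langle Pw,w\rangle^2\le2\eta(w).$$
Substitute $F=\gamma/8$ in (6), multiply by $L^2$, and use (4). The result is
$$\frac3{32}z^2-\frac9{64}zG\le\Big(\frac98\Big)^4\eta(w)\le\frac{27}{16}\eta(w),$$
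which is the required inequality. □

**Remark 3.1.** At $x^*$ we have $G=0$ and $z\ge\mu$, and the Jacobian of $T$ equals $P$. Hence its spectral radius, which governs the local linear convergence studied by Katz [3], is at most $1-\mu^2/18$.

### 3.2 The Ratio of the Gradient to the Margin

When $G$ is small compared with $z$, Lemma 3.1 forces the next step to reduce the gradient. Otherwise, the step increases the margin. One ratio covers both cases.

**Lemma 3.2** (Contraction property of $T$)**.** Let $x\in\Omega$ and $x^+=T(x)$. Then
$$\frac{G(x^+)}{\gamma(x^+)}\le\exp\Big(-\frac{z(x)^2}{96}\Big)\frac{G(x)}{\gamma(x)}.$$

*Proof.* A superscript $+$ denotes evaluation at $x^+$. We may assume that $G>0$. Then $x^+=x-sw$ with $s=G/L$ and $w=\nabla f(x)/G$. Subtracting the left-hand side of (2) from $\nabla f(x^+)$ gives
$$\nabla f(x^+)=\sum_i\omega_i\Big(1-\frac{r_i^+}{r_i}\Big)u_i^+=L\sum_i\pi_i(r_i-r_i^+)u_i^+.$$
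By convexity of the squared norm,
$$(G^+)^2\le L^2\sum_i\pi_i(r_i^+-r_i)^2.\tag{7}$$
Let $c_i=\langle u_i,u_i^+\rangle$. From $r_i^+u_i^+=r_iu_i-sw$ we get two identities:
$$s^2=(r_i^+-r_i)^2+2r_ir_i^+(1-c_i),\qquad (r_i^+)^2(1-c_i^2)=s^2\big(1-\langle u_i,w\rangle^2\big).$$
The second is obtained by projecting onto the orthogonal complement of $u_i$. Since $2(1-c_i)\ge1-c_i^2$, these identities and (7) imply
$$(G^+)^2\le G^2\Big(1-\sum_i\pi_i\frac{r_i}{r_i^+}\big(1-\langle u_i,w\rangle^2\big)\Big).\tag{8}$$
In particular, $G^+\le G$. Also, $\gamma^+\ge\gamma$ by Lemma 2.1(ii).

Suppose first that $z\ge3G$. Then $s\le\gamma/3\le r_i/3$, so $r_i/r_i^+\ge3/4$ for all $i$. Lemma 3.1 gives $\eta(w)\ge z^2/36$. Hence (8) yields $(G^+)^2\le G^2(1-z^2/48)$, and so $G^+\le G\exp(-z^2/96)$.

Suppose now that $z<3G$. By Lemma 2.1(ii) and $z\le1$,
$$\frac{\gamma^+}\gamma\ge1+\frac{G^2}{2z}\ge1+\frac z{18}\ge\exp\Big(\frac{z^2}{96}\Big).$$
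The claim follows in both cases. □

## 4 Summing the Errors

The initial margin may be much smaller than its limit $\Gamma$. To control the total deficit $\sum_k(\Gamma-\gamma_k)=\sum_k\Delta_k$, we use the relative entropy between the optimal distances $\rho_i=\|x^*-a_i\|$ and the current ones:
$$E(x)=\sum_i\omega_iK(\rho_i,\|x-a_i\|),\qquad K(\rho,r)=\rho\log\frac\rho r-\rho+r\ge0.$$
This type of potential is borrowed from the analysis of Physarum dynamics and damped iteratively reweighted least squares by Becchetti et al. [11], Straszak and Vishnoi [12] and Bonifaci [13]. There, a small stepsize controls the second-order term. Weiszfeld's method takes full steps, and we charge that term to the growth of the margin.

**Lemma 4.1** (Entropy inequality)**.** For every $k\ge0$,
$$\Delta_{k+1}\le E(x_k)-E(x_{k+1})+2D\log\frac{\gamma_{k+1}}{\gamma_k}.$$

*Proof.* Put $r_i=\|x_k-a_i\|$, $r_i^+=\|x_{k+1}-a_i\|$ and $\lambda_i=r_i^+/r_i$. Take the inner product of (2), at $x=x_k$, with $x^*-x_{k+1}$. The Cauchy–Schwarz inequality gives
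$$0=\sum_i\frac{\omega_i}{r_i}\Big(\langle x_{k+1}-a_i,x^*-a_i\rangle-(r_i^+)^2\Big)\le\sum_i\omega_i\lambda_i(\rho_i-r_i^+).$$
Since $\sum_i\omega_i(r_i^+-\rho_i)=\Delta_{k+1}$, it follows that
$$\sum_i\omega_i(\rho_i-r_i^+)(\lambda_i-1)\ge\Delta_{k+1}.\tag{9}$$
By direct computation,
$$K(\rho_i,r_i)-K(\rho_i,r_i^+)=(\rho_i-r_i^+)\log\lambda_i+K(r_i^+,r_i)\ge(\rho_i-r_i^+)\log\lambda_i.$$
We have $\lambda_i-1-\log\lambda_i\ge0$, and $\rho_i-r_i^+\le D$ by Lemma 2.1(iii). Therefore (9) implies
$$E(x_k)-E(x_{k+1})\ge\Delta_{k+1}-D\sum_i\omega_i(\lambda_i-1-\log\lambda_i).\tag{10}$$
From $\log\lambda\ge1-1/\lambda$, $\;|r_i^+-r_i|\le G_k/L_k$ and $r_i^+\ge\gamma_{k+1}$, we get
$$\lambda_i-1-\log\lambda_i\le\frac{(r_i^+-r_i)^2}{r_ir_i^+}\le\frac{G_k^2}{L_k^2\,r_i\,\gamma_{k+1}}.$$
By (3), the sum in (10) is thus at most
$$\frac{G_k^2}{L_k\gamma_{k+1}}\le\frac{2(\gamma_{k+1}-\gamma_k)}{\gamma_{k+1}}\le2\log\frac{\gamma_{k+1}}{\gamma_k}.\qquad\square$$

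In what follows, we write
$$v=\log(1+MD),\qquad B=\tfrac92Dv.$$

**Lemma 4.2** (Summability of the errors)**.** For every $n\ge0$,
$$\sum_{j>n}\Delta_j\le\frac32D\log(1+L_nD)+2D\log\frac\Gamma{\gamma_n}.\tag{11}$$
Moreover,
$$\sum_{j\ge0}\Delta_j\le B,\qquad\text{and}\qquad\Delta_k\le\frac{7Dv}{2k}\quad\text{for all }k\ge1.\tag{12}$$

*Proof.* We first show that $K(\rho,r)\le\frac32D\log(1+D/r)$ whenever $\rho,r>0$ and $|\rho-r|\le D$. If $\rho\ge r$, then
$$K(\rho,r)=\int_r^\rho\log(y/r)\,dy\le D\log(1+D/r).$$
If $\rho<r$, put $y=(r-\rho)/r\in(0,1)$. Then
$$K(\rho,r)\le\frac{(r-\rho)^2}r\le Dy\le\frac32D\log(1+y),$$
and $y\le D/r$. This proves the estimate for $K$.

By concavity of the logarithm, $E(x_n)\le\frac32D\log(1+L_nD)$. Summing Lemma 4.1 over $k\ge n$, and using $E\ge0$ and $\gamma_k\le\Gamma$, proves (11).

For $n=0$, we have $L_0\le1/\gamma_0\le M$ and $\Gamma/\gamma_0=1+\Delta_0/\gamma_0\le1+MD$. Hence $\sum_{j\ge1}\Delta_j\le\frac72Dv$. As the errors are nonincreasing, the second bound in (12) follows. Finally, Lemma 2.2(ii) gives $\Delta_0\le D\min\{1,MD/2\}\le Dv$, which proves the first. □

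## 5 The Improved Rate of Convergence

Lemma 3.2 is strongest when $z_k$ is large. The decrease in (3), which is at least $G_k^2\gamma_k/(2z_k)$, is strongest when $z_k$ is small. The exponent $3/2$ comes from balancing the two.

**Lemma 5.1** (Two-stage estimate)**.** Let $n\ge1$ be an integer with $n\Gamma\ge5B$. Then $\gamma_j\ge4\Gamma/5$ and $z_j\ge4\mu/5$ for all $j\ge n$, and
$$\Delta_k\le\frac{15^{3/2}MD^2}{n^{3/2}}\exp\Big(-\frac1{192}\sum_{j=n}^{k-1}z_j^2\Big)\qquad\text{for all }k\ge n.\tag{13}$$

*Proof.* For $j\ge n$, (12) gives $\Delta_j\le B/n\le\Gamma/5$. The bounds on $\gamma_j$ and $z_j$ follow from this and Lemma 2.2(i).

To prove (13), we may assume that $\Delta_k>0$. Then none of $x_0,\dots,x_k$ is optimal, so the numbers
$$U_j=\frac{G_j\Delta_j}{\gamma_j},\qquad j=0,\dots,k,$$
are positive. Fix $j<k$ and put $q_j=G_j\gamma_j/D$. By (3) and $\Delta_j\le G_jD$,
$$\frac{\Delta_{j+1}}{\Delta_j}\le1-\frac{G_j^2\gamma_j}{2z_j\Delta_j}\le\exp\Big(-\frac{q_j}{2z_j}\Big).$$
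Together with Lemma 3.2, this gives
$$U_{j+1}\le U_j\exp\Big(-\frac{z_j^2}{96}-\frac{q_j}{2z_j}\Big).\tag{14}$$
The arithmetic–geometric mean inequality eliminates $z_j$:
$$\frac{z_j^2}{96}+\frac{q_j}{4z_j}+\frac{q_j}{4z_j}\ge3\Big(\frac{q_j^2}{1536}\Big)^{1/3}\ge\frac{q_j^{2/3}}4.$$
Using $\Delta_j\le G_jD$ again, we have $q_j^2\ge G_j\Delta_j\gamma_j^2/D^3=\gamma_j^3U_j/D^3$. Hence
$$U_{j+1}^{-1/3}\ge U_j^{-1/3}\exp\Big(\frac{\gamma_jU_j^{1/3}}{12D}\Big)\ge U_j^{-1/3}+\frac{\gamma_j}{12D}.$$
By (12), $\sum_{j<n}\gamma_j\ge n\Gamma-B\ge4n\Gamma/5$. Summing the last display over $j<n$ therefore yields
$$U_n\le\Big(\frac{15D}{n\Gamma}\Big)^3.$$
For $n\le j<k$, we keep only the first term in the exponent of (14). Thus
$$\Delta_k^2\le DG_k\Delta_k=D\gamma_kU_k\le D\Gamma\Big(\frac{15D}{n\Gamma}\Big)^3\exp\Big(-\frac1{96}\sum_{j=n}^{k-1}z_j^2\Big).$$
Taking square roots and using $1/\Gamma\le M$ proves (13). □

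We can now prove the main result.

**Theorem 5.1** (Improved rate of Weiszfeld's method)**.** Suppose that no anchor is optimal, and let $\{x_k\}_{k\ge0}$ be generated by Weiszfeld's method from the Beck–Sabach starting point. Then, for every $k\ge1$,
$$\boxed{\;f(x_k)-f^*\le\frac{165\,M\|x_0-x^*\|^2}{k^{3/2}}\exp\Big(-\frac{\mu^2k}{600}\Big),\;}\tag{15}$$
where $M=2L(a_p)\omega^2/(\|R_p\|-\omega_p)^2$ and $\mu=1-f^*/f(a_p)$.

*Proof.* Both sides scale linearly with the weights, so we may take $\omega=1$. Let $n=\lceil k/2\rceil$.

Suppose that $n\Gamma\ge5B$. We apply Lemma 5.1 with $n\ge k/2$, $\;k-n\ge(k-1)/2$ and $z_j^2/192\ge\mu^2/300$ for $j\ge n$. This gives
$$\Delta_k\le\frac{30^{3/2}MD^2}{k^{3/2}}\exp\Big(-\frac{\mu^2(k-1)}{600}\Big).$$
Since $\mu\le1/2$ and $30^{3/2}e^{1/2400}<165$, inequality (15) follows.

Suppose instead that $n\Gamma<5B$. Then $k\le2n<45Dv/\Gamma\le45MDv$. By Lemma 2.2(iii), $D\le2f(a_p)$ and $\Gamma\le f(a_p)/2$, so
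$$\frac{\mu^2k}{600}\le\frac{45\,D\Gamma}{600\,f(a_p)^2}\,v\le\frac v4.$$
In addition,
$$MD=e^v-1\ge e^{v/2}(e^{v/2}-1)\ge\frac{v^3e^{v/2}}{48}.$$
Combining these estimates with (12), we conclude that
$$k^{3/2}e^{\mu^2k/600}\Delta_k\le\frac72D\big(45MD\,v^3e^{v/2}\big)^{1/2}\le\frac72\sqrt{45\cdot48}\,MD^2<165\,MD^2.\qquad\square$$

**Remark 5.1.** The formula for $x_0$ entered only through Lemma 2.1(i). Hence Theorem 5.1 also holds for every starting point with $f(x_0)<f(a_p)$, with $M$ replaced by $\omega^2/(f(a_p)-f(x_0))$.

## 6 A Family of Slow Instances

All our lower bounds come from one family of planar instances. The method first escapes from a cluster of size $h$, and then moves along a valley whose curvature is of order $\theta^2$.

**Example 6.1** (A cluster and a narrow valley)**.** Let $0<\theta\le1/8$ and $0<h\le\theta/8$. Put $\alpha=\sqrt{1+4h^2}$ and $\beta=\sqrt{1+4\theta^2}$. The anchors are
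$$a_1=(0,0),\quad a_2=(0,h),\quad a_3=(0,-h),\quad a_4=(1,\theta),\quad a_5=(1,-\theta),$$
and their weights are $\omega_1=1$, $\;\omega_2=\omega_3=\alpha/2$ and $\omega_4=\omega_5=\beta$.

The following lemma is proved in Appendix B.

**Lemma 6.1** (Behavior of the method on Example 6.1)**.** The optimal solution is $x^*=(1/2,0)$, and $a_1$ is the unique best anchor. Furthermore,
$$2\le f^*<f(a_1)<2+\theta,\qquad\omega\le4.1,\qquad D\le\frac12,\qquad\frac M{\omega^2}\le\frac{2.2}h,$$
and, for every $k\ge0$,
$$f(x_k)-f^*\ge\frac{\theta^2}{64}\min\Big\{1,\ \frac{\theta^2}{32h^2}e^{-36\theta^2k}\Big\}.\tag{16}$$

**Theorem 6.1** (Sharpness of the rate)**.** Among planar instances with five anchors, none of them optimal, Weiszfeld's method with the Beck–Sabach starting point has the following behavior.

(i) For every $k\ge1$, there is an instance with
$$f(x_k)-f^*\ge10^{-7}\,\frac{M\|x_0-x^*\|^2}{k^{3/2}}>0.$$

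(ii) There are instances with arbitrarily small $\mu$ for which
$$f(x_k)-f^*\ge\frac{\mu^2}{16}\exp(-57600\,\mu^2k)\qquad\text{for all }k\ge0.$$

Thus, even with other absolute constants, (15) fails if $3/2$ is replaced by a larger exponent or if $\mu^2$ is replaced by a smaller power of $\mu$.

*Proof.* (i) Take $\theta=8h=1/(8\sqrt k)$. Since $2e^{-36/64}>1$, inequality (16) gives $f(x_k)-f^*\ge1/(4096k)$. Also $M\le40/h$, so $MD^2\le640\sqrt k$. The claim follows from $4096\cdot640<10^7$.

(ii) Take $\theta=8h$. By Lemmas 2.1(i) and 6.1,
$$h/2.2\le f(a_1)-f^*\le\theta,\qquad 2\le f(a_1)\le17/8.$$
Hence $\theta/40\le\mu\le\theta/2$. The right-hand side of (16) is at least $(\theta^2/64)e^{-36\theta^2k}$, which gives the stated bound. Finally, $\mu\to0$ as $\theta\to0$. □

## 7 Counting the Iterations

We call $Mf^*/\omega^2$ the *condition number* of an instance. It does not change when the weights or the anchors are rescaled. Consider all instances, in all dimensions, that have no optimal anchor and have condition number at most $\kappa$. Let $N(\varepsilon,\kappa)$ be the least $k$ such that, on each of them, Weiszfeld's method with the Beck–Sabach starting point satisfies
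$$f(x_k)\le(1+\varepsilon)f^*.$$
The bound (1), together with Lemma 2.2(iii), gives $N(\varepsilon,\kappa)=O(\kappa/\varepsilon)$. The exact order is as follows.

**Theorem 7.1** (Worst-case iteration complexity)**.** Let $\kappa\ge320$ and $0<\varepsilon\le2^{-14}$, and put
$$H=\min\Big\{\frac1\varepsilon,\kappa^2\Big\}\big(1+|\log(\kappa^2\varepsilon)|\big).$$
Then $10^{-6}H\le N(\varepsilon,\kappa)\le1200H$.

*Proof. Upper bound.* After rescaling, we may assume that $\omega=f^*=1$. Then $M\le\kappa$, and (3) and Lemma 2.2(iii) give
$$D\le3,\qquad\Gamma\ge\gamma_j\ge1/\kappa,\qquad\mu\ge1/(2\kappa),\qquad v\le\log(1+3\kappa).$$
Since the errors are nonincreasing, it suffices to find $k\le1200H$ with $\Delta_k\le\varepsilon$.

*Case 1: $\varepsilon\ge\kappa^{-3/2}$.* Here $\kappa^2\varepsilon\ge\sqrt\kappa$, so $v\le\log4+\log\kappa\le2(1+\log(\kappa^2\varepsilon))$. By (12), $k=\lceil21H\rceil$ suffices.

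In the remaining cases, $\nu=\min\{1/\varepsilon,\kappa^2\}$ is at least $\kappa^{3/2}$. Put $n=\lceil120\nu\rceil$. Since $\log(1+y)\le\sqrt y$ for $y\ge0$,
$$5B\le67.5\sqrt{3\kappa}\le120\sqrt\kappa\le n\Gamma.$$
Lemma 5.1 therefore applies. As $9\,(15/120)^{3/2}<1$, it yields
$$\Delta_k\le\frac\kappa{\nu^{3/2}}\exp\Big(-\frac1{192}\sum_{j=n}^{k-1}z_j^2\Big),\qquad k\ge n.\tag{17}$$

*Case 2: $\varepsilon\le\kappa^{-2}$.* Now $\nu=\kappa^2$, and $z_j\ge2/(5\kappa)$ for $j\ge n$. Thus
$$\Delta_k\le\kappa^{-2}\exp\Big(-\frac{k-n}{1200\kappa^2}\Big).$$
We can take $k=n+\lceil1200\kappa^2\log(1/(\kappa^2\varepsilon))\rceil\le1200H$.

*Case 3: $\kappa^{-2}<\varepsilon<\kappa^{-3/2}$.* Put $\xi=\kappa\sqrt\varepsilon>1$ and $n'=\lceil192\,\varepsilon^{-1}\log\xi\rceil$. The factor before the exponential in (17) equals $\xi\varepsilon$. If $z_j^2\ge\varepsilon$ for all $j$ with $n\le j<n+n'$, then $\Delta_{n+n'}\le\varepsilon$.

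Otherwise, some $j$ in this range has $z_j<\sqrt\varepsilon$, and so $L_j=z_j/\gamma_j\le\xi$. Since $\Gamma/\gamma_j\le5/4$, inequality (11) gives
$$\sum_{i>j}\Delta_i\le\frac92\log(1+3\xi)+6\log\frac54\le8(1+\log\xi).$$
Hence $\Delta_{j+n''}\le\varepsilon$ for $n''=\lceil8(1+\log\xi)/\varepsilon\rceil$. In both situations, $n+n'+n''\le131H$ iterations suffice.

*Lower bound.* Use Example 6.1 with
$$h=\frac5\kappa,\qquad\theta=\max\Big\{\frac{40}\kappa,16\sqrt\varepsilon\Big\}.$$
The assumptions on $\kappa$ and $\varepsilon$ ensure that $8h\le\theta\le1/8$. By Lemma 6.1, the condition number is at most $(2.2/h)(17/8)\le\kappa$.

Suppose that $f(x_k)\le(1+\varepsilon)f^*$. Then $f(x_k)-f^*\le3\varepsilon<\theta^2/64$, and (16) forces
$$e^{36\theta^2k}\ge\frac{\theta^2}{32h^2}\cdot\frac{\theta^2}{192\varepsilon}.$$
The first factor is at least $\max\{2,\kappa^2\varepsilon/4\}$, and the second is at least $\max\{1,1/(\kappa^2\varepsilon)\}$. With $\Lambda=\max\{\kappa^2\varepsilon,1/(\kappa^2\varepsilon)\}$, their product is therefore at least
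$$\max\{2,\Lambda/4\}\ge2^{3/4}(\Lambda/4)^{1/4}=(2\Lambda)^{1/4}.$$
Since $\theta^2\le1600\max\{\varepsilon,\kappa^{-2}\}$, we obtain
$$k\ge\frac{\log(2\Lambda)}{144\,\theta^2}\ge\frac{\log2}{144\cdot1600}\,H\ge10^{-6}H.\qquad\square$$

**Remark 7.1.** For fixed $\varepsilon$, the worst-case count grows like $\log\kappa$. In particular, no data-independent iteration bound is possible from this starting point. For fixed $\kappa$, the count grows like $\log(1/\varepsilon)$. At the transition $\varepsilon=\kappa^{-2}$, it has order $\kappa^2$, while (1) gives order $\kappa^3$.

## 8 Open Questions and Perspectives

The constants in Theorems 5.1 and 6.1 are far apart, and the best constant in front of $M\|x_0-x^*\|^2k^{-3/2}$ remains unknown. Lemma 3.1 concerns only the objective function, so it may also help in analyzing Ostresh's over-relaxed iteration [5] or the accelerated method of [4]. Lemmas 3.2 and 4.1, however, rely on identity (2) and would need substitutes. Finally, our counts exclude the search for the best anchor, which takes $O(m^2d)$ operations by direct evaluation. It would be useful to know which simpler initializations give the same rate.

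## 9 Conclusions

When no anchor is optimal, Weiszfeld's method with the Beck–Sabach starting point has worst-case error of exact order $M\|x_0-x^*\|^2k^{-3/2}$. It also converges linearly, with an explicit rate governed by the squared relative gap of the best anchor. The same analysis gives its iteration complexity up to absolute constants for $\kappa\ge320$ and $\varepsilon\le2^{-14}$. These improvements require no change to the method: the margin that keeps the iterates away from the anchors also supplies curvature.

## Appendix A: Notation

- $\mathcal A$, $a_p$, $\omega$: the set of anchors, a best anchor, and the total weight.
- $T(x)=x-\nabla f(x)/L(x)$, with $L(x)=\sum_i\omega_i/\|x-a_i\|$: Weiszfeld's operator.
- $M=2L(a_p)\omega^2/(\|R_p\|-\omega_p)^2$: the constant of Beck and Sabach.
- $D=\|x_0-x^*\|$: the initial distance to the solution.
- $\Gamma=f(a_p)-f^*$ and $\mu=\Gamma/f(a_p)$: the absolute and relative gaps of the best anchor.
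- $\Delta=f-f^*$, $\;\gamma=f(a_p)-f$, $\;G=\|\nabla f\|$: the error, the margin and the gradient norm.
- $z=\gamma L$, $\;v=\log(1+MD)$, $\;B=\frac92Dv$: auxiliary quantities, used when $\omega=1$.

## Appendix B: Proof of Lemma 6.1

Note that $h\le1/64$, $\;1\le\alpha\le1.01$ and $1\le\beta\le1.04$. Hence $\omega=1+\alpha+2\beta\le4.1$.

*The solution and the best anchor.* For $0<s<1$, put
$$\varphi(s)=f(s,0)=s+\alpha\sqrt{s^2+h^2}+2\beta\sqrt{(1-s)^2+\theta^2}.$$
By symmetry, $\nabla f(s,0)=(\varphi'(s),0)$. Since $\varphi'(1/2)=1+1-2=0$, we have $x^*=(1/2,0)$ and $f^*=2+2h^2+4\theta^2$. The function $f$ is strictly convex, so no anchor is optimal and $f(a_1)<f(a_2)=f(a_3)$. Furthermore,
$$f(a_1)=\alpha h+2\beta\sqrt{1+\theta^2}\le\alpha h+2+5\theta^2<2+\theta,$$
whereas $f(a_4)=f(a_5)\ge1+\alpha+2\beta\theta\ge2+2\theta$. Thus $p=1$.

*The starting point.* We have $R_1=(-R,0)$ with $R=2\beta/\sqrt{1+\theta^2}\in[2,2.1]$, and
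$$L(a_1)=\frac\alpha h+R\in\Big[\frac1h,\frac{1.1}h\Big].$$
Therefore $x_0=(s_0,0)$, where
$$s_0=\frac{R-1}{L(a_1)}\in\Big[\frac h{1.1},1.1h\Big],\qquad\text{and}\qquad\frac M{\omega^2}=\frac{2L(a_1)}{(R-1)^2}\le\frac{2.2}h.$$
In particular, $D\le1/2$.

*Estimates along the axis.* For $0<s\le1/2$,
$$\varphi''(s)=\frac{\alpha h^2}{(s^2+h^2)^{3/2}}+\frac{2\beta\theta^2}{((1-s)^2+\theta^2)^{3/2}}.$$
Since $\beta^2=1+4\theta^2\ge(1+\theta^2)^3$, this gives
$$2\theta^2\le\varphi''(s)\le\frac{2h^2}{s^3}+17\theta^2.$$
For $s\ge1/4$, the upper bound is at most $19\theta^2$. Integrating from $s$ to $1/2$, we get
$$\varphi(s)-f^*\ge\theta^2\Big(\frac12-s\Big)^2,\qquad0\le-\varphi'(s)\le\frac{h^2}{s^2}+9\theta^2\qquad(0<s\le1/2),\tag{18}$$
and
$$-\varphi'(s)\le19\theta^2\Big(\frac12-s\Big)\qquad(1/4\le s\le1/2).\tag{19}$$
By symmetry, the iterates have the form $x_k=(s_k,0)$. The anchor $a_1$ alone gives $L(s,0)\ge1/s$. Hence, whenever $0<s_k\le1/2$,
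$$s_k\le s_{k+1}\le s_k\big(1-\varphi'(s_k)\big).\tag{20}$$

*Leaving the cluster.* As long as $s_k\le1/4$, the sequence is nondecreasing and its error is at least $\theta^2/16$, so (16) holds. We may therefore assume that there is a first index $k_1$ with $s_{k_1}>1/4$, and it remains to treat $k\ge k_1$.

For $k<k_1$, we have $h/1.1\le s_k\le1/4$. Thus $t_k=h^2/s_k^2+9\theta^2\le2$, and (18) and (20) give
$$s_{k+1}\le s_k(1+t_k)\le\frac14+1.1h+\frac94\theta^2<\frac38,$$
as well as
$$s_{k+1}^2\le s_k^2(1+4t_k)=s_k^2+4h^2+36\theta^2s_k^2.$$
Put $y_k=s_k^2+h^2/\theta^2$. The last inequality implies that $y_{k+1}\le(1+36\theta^2)y_k$ for $k<k_1$. Since $y_0\le2h^2/\theta^2$ and $y_{k_1}>1/16$,
$$e^{36\theta^2k_1}\ge\frac{\theta^2}{32h^2}.\tag{21}$$

*Moving along the valley.* If $1/4\le s_k<1/2$, then (19) and (20) give
$$\frac12-s_{k+1}\ge(1-10\theta^2)\Big(\frac12-s_k\Big)\ge e^{-18\theta^2}\Big(\frac12-s_k\Big)>0.$$
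As $1/4<s_{k_1}<3/8$, induction shows that, for all $k\ge k_1$, the number $s_k$ stays in $[1/4,1/2)$ and
$$\frac12-s_k\ge\frac18e^{-18\theta^2(k-k_1)}.$$
By (18) and (21),
$$f(x_k)-f^*\ge\frac{\theta^2}{64}e^{-36\theta^2(k-k_1)}\ge\frac{\theta^2}{64}\cdot\frac{\theta^2}{32h^2}e^{-36\theta^2k},$$
which proves (16). □
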